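# Joint Calibration of Stochastic Volatility Models from One Option and One Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a pricing model is determined by the joint time series of a stock and of a single European option. We consider time-homogeneous models with one variance factor, which is positive, mean-reverting and imperfectly correlated with the stock. Its drift, its volatility and its correlation are unknown smooth functions. The stock jumps according to finitely many unknown Lévy measures, with unknown smooth variance-dependent intensities. The stock is observed continuously on an arbitrarily short interval, and the option price is observed exactly along a sequence of dates decreasing to the initial one. We prove that these data almost surely determine the whole risk-neutral model, including its coefficients at variance levels that are never visited. The same holds within the class of nondegenerate one-factor affine models with simultaneous jumps in price and variance, under moment conditions on the jumps. As a consequence, least-squares calibration to noisy quotes of one call is consistent over compact families of models of the first kind on which prices are continuous. No stability estimate is claimed.

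*Keywords:* Calibration; Option Pricing; Stochastic Volatility; Jump-Diffusion Model; Inverse Problem.

## 1. Introduction

A pricing model is usually fitted to many options on one date. Joint calibration also uses the time dimension: it follows the stock, which moves under the historical measure $\mathbb P$, together with options, which are priced under the risk-neutral measure $\mathbb Q$. Chernov and Ghysels [7], Pan [20] and Eraker [13] do this for parametric models and long samples. Amzal, Ebguy and Roland [2] do it with a few contracts and a few days of data. They regard the resulting inverse problem as under-determined, and they select a solution by an entropy penalty.

We study whether such data identify $\mathbb Q$ at all. We keep the short window of [2], reduce the cross-section to one contract and remove the parametric assumptions. We compare prices at the realized state, where [2] uses a one-day prediction.

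**Definition 1.1. (One-option joint calibration problem)** *Given one path of the stock on $[0,t_1]$ and the prices $C_{t_n}$ of one option of maturity $T>t_1$ at dates $t_n\downarrow0$, find all models in a given class that reproduce these prices.*

One would expect many solutions. The market is incomplete, only one strike is quoted, and the variance explores a tiny interval. Since the coefficients are only smooth, their values on this interval say nothing about their values elsewhere.

We prove that there is almost surely exactly one solution (Theorem 2.1). This holds for smooth, time-homogeneous, mean-reverting one-factor models with imperfect correlation and a price jump kernel of finite rank. The drift of the variance, its volatility, the correlation and the jump kernel are all determined at every variance level. A second statement covers one-factor affine models with jumps in the variance, and hence the four specifications estimated in [2].

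Earlier identification results rely on a cross-section of strikes. This is so for local volatility (Dupire [11], Bouchouev and Isakov [5]) and for Lévy models (Cont and Tankov [8], Belomestny and Reiß [4]). Andersen, Fusari and Todorov [3] work on a fixed time span, with a growing cross-section and a parametric model whose identifiability is assumed. The closest nonparametric results are those of Durrleman [12] and of Aït-Sahalia, Li and Li [1]. They read the coefficients from the short end of the implied volatility surface, at the variance level where that surface is observed. Kow and Kow [18] also study the recovery of the diffusion coefficient of the variance from European option prices.

Our result should also be distinguished from market completion by one option (Romano and Touzi [21], Davis and Obłój [9]). There, the model and the option's price process are known on all paths. Here, only part of one trajectory is known. To our knowledge, uniqueness from such data is new.

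Section 2 describes the models and states the main theorem. Section 3 shows that the time series determines all derivatives of the characteristic function at one point. Section 4 solves the resulting inverse problem. Section 5 treats noisy quotes and risk premiums, and Section 6 concludes.

## 2. Arbitrage pricing models with a stochastic variance

Interest rates are zero. The stock is $S=e^X$, and $V$ is the spot variance of its continuous part. We put
$$I=(0,\infty),\qquad \mathcal S=\{u\in\mathbb C:0<\operatorname{Re}u<1\},\qquad q(u)=\tfrac12(u^2-u).$$
In all our models the law of $X-X_0$ depends only on $V_0=v$. We write $\mathbb E_v$ for the risk-neutral expectation with $X_0=0$, and
$$h(\tau,u,v)=\mathbb E_v\big[e^{uX_\tau}\big],\qquad u\in\mathcal S .$$
Since $S$ is a martingale, $|h|\le1$ and $h$ is holomorphic in $u$. The constants $c,C>0$ may change from line to line.

### 2.1. Nonparametric jump-diffusions

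Under $\mathbb Q$, let
$$\frac{dS_t}{S_{t-}}=\sqrt{V_t}\Big(\rho(V_t)\,dB_t+\sqrt{1-\rho(V_t)^2}\,dB^\perp_t\Big)+\int(e^y-1)\big(N(dt,dy)-\nu(V_t,dy)\,dt\big),$$
$$dV_t=b(V_t)\,dt+\sigma(V_t)\,dB_t .$$
Here $B,B^\perp$ are independent Brownian motions, and $N$ is obtained by thinning Poisson measures independent of them. A model is a quadruple $(b,\sigma,\rho,\nu)$. We set $a=\sigma^2/2$ and $\chi(v)=\rho(v)\sigma(v)\sqrt v$.

**Assumption 2.1.** The class $\mathcal N$ consists of the models satisfying the following conditions.

- **(A1)** The functions $b,\sigma,\rho$ are $C^\infty$ on $I$, with $\sigma>0$ and $|\rho|<1$.
- **(A2)** The jump kernel is a finite sum $\nu(v,dy)=\sum_k\ell_k(v)\,m_k(dy)$. The $\ell_k\ge0$ are $C^\infty$, and the $m_k$ are measures on $\mathbb R\setminus\{0\}$ with $\int(y^2\wedge1+e^y1_{y>1})\,m_k(dy)<\infty$.
- **(A3)** From every starting point, $V$ stays in $I$ and $S$ is a martingale.
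- **(A4)** For all small $u>0$, the following measure on $I$ is finite:
$$\mu_u(dv)=\frac1{a(v)}\exp\Big(\int_1^v\frac{b+u\chi}{a}\Big)\,dv .$$

Condition (A4) expresses mean reversion. The number of terms in (A2) and the measures $m_k$ are unknown, and they may differ from one model to another. The mean-reverting Heston and Bates models belong to $\mathcal N$ under the Feller condition. So does any modification of them on a compact subinterval of $I$ that respects (A1) and (A2).

The generator maps $e^{ux}f(v)$ to $e^{ux}L_uf(v)$, where
$$L_u=a\,\partial_v^2+\beta_u\,\partial_v+r_u,\qquad \beta_u=b+u\chi,\qquad r_u(v)=q(u)\,v+\sum_k\ell_k(v)\,j_k(u),\tag{2.1}$$
$$j_k(u)=\int\big(e^{uy}-1-u(e^y-1)\big)\,m_k(dy).$$
Each $j_k$ is holomorphic on $\mathcal S$ and nonpositive on $(0,1)$. By dominated convergence,
$$j_k(u)=o(|u|^2)\quad\text{as }|u|\to\infty\text{ on the line }\operatorname{Re}u=\tfrac12 .\tag{2.2}$$

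### 2.2. Affine models with jumps in the variance

The class $\mathcal A$ consists of the affine processes $(X,V)$ on $\mathbb R\times[0,\infty)$ for which $S$ is a martingale and whose characteristics are
$$F(u,w)=b_0w+J_0(u,w),\qquad R(u,w)=q(u)+(b_1+u\chi_1)w+a_1w^2+J_1(u,w),$$
$$J_i(u,w)=\int_{\mathbb R\times[0,\infty)}\big(e^{uy+wz}-1-u(e^y-1)\big)\,\nu_i(dy,dz).$$
We require $b_0\ge0$, $a_1>0$ and $\chi_1^2<2a_1$. The measures $\nu_i$ do not charge the origin and satisfy
$$\int\big(y^2\wedge1+e^y1_{y>1}+z(1+e^y)\big)\,\nu_i(dy,dz)<\infty .$$
The pair $(X,V)$ jumps with kernel $\nu_0+V\nu_1$. Neither mean reversion nor the Feller condition is assumed. The affine transform formula [10, 16] reads, for $u\in\mathcal S$,
$$h=e^{\varphi+v\psi},\qquad \partial_\tau\varphi=F(u,\psi),\qquad \partial_\tau\psi=R(u,\psi),\qquad \varphi(0,u)=\psi(0,u)=0 .\tag{2.3}$$

### 2.3. The observed data and the uniqueness theorem

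The option pays $\alpha_0+\alpha_1S_T+g(X_T)$ at time $T$, where
$$0<\int_{\mathbb R}e^{-y/2}|g(y)|\,dy<\infty .\tag{2.4}$$
A call or a put corresponds to $g(y)=-\min(e^y,K)$. Digital options are also covered. The pricing function is
$$\Pi(\tau,x,v)=\alpha_0+\alpha_1e^x+\mathbb E_v[g(x+X_\tau)],$$
and the market price is $C_t=\Pi(T-t,X_t,V_t)$.

The stock path reveals $V$, which is the right derivative of the continuous part of the quadratic variation of $X$. Every candidate model must therefore be evaluated at the same states $(X_t,V_t)$. Objects attached to a candidate carry a tilde.

We only assume that $\mathbb P\ll\mathbb Q$ on $\mathcal F_{t_1}$. In particular, the market prices of risk may depend on the whole past.

**Theorem 2.1. (One option and one path determine the model)** *Let $\mathcal C$ be either $\mathcal N$ or $\mathcal A$. Suppose that the true model belongs to $\mathcal C$, that $V_0=v_0>0$, and that the payoff satisfies (2.4). Fix deterministic dates $T>t_1>t_2>\cdots$ tending to $0$, and let $\mathbb P\ll\mathbb Q$ on $\mathcal F_{t_1}$.*

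*Then, on an event of $\mathbb P$-probability one, the true model is the only model of $\mathcal C$ such that*
$$\tilde\Pi(T-t_n,X_{t_n},V_{t_n})=C_{t_n}\qquad\text{for all large }n.\tag{2.5}$$

The event does not depend on the candidate, which may thus be chosen after seeing the data. The proof occupies Sections 3 and 4.

## 3. From the time series to the characteristic function

We first establish the regularity of $h$. We then use the irregularity of the path to differentiate the relation (2.5) to all orders.

### 3.1. Regularity of the transform

**Lemma 3.1.** *Consider a model that satisfies (A1)–(A3) or belongs to $\mathcal A$. Then $h$ is $C^\infty$ in $(\tau,v)\in(0,\infty)\times I$. Each derivative $\partial_\tau^i\partial_v^lh$ is holomorphic in $u\in\mathcal S$ and satisfies*
$$\big|\partial_\tau^i\partial_v^lh(\tau,\tfrac12+\mathrm i\xi,v)\big|\le Ce^{-c|\xi|},\qquad \xi\in\mathbb R,\tag{3.1}$$
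*locally uniformly in $(\tau,v)$.*

*Under (A1)–(A3), moreover, $\partial_\tau h=L_uh$ and $h(0,u,\cdot)=1$. For fixed $u$, all derivatives are then bounded on $[0,\infty)\times K$ for each compact $K\subset I$.*

**Proof.** *Models satisfying (A1)–(A3).* Let $I_n\uparrow I$ be compact intervals, each in the interior of the next, and let $\zeta_n$ be the exit time of $V$ from $I_n$. Choose smooth functions $0\le\theta_n\le1$, equal to $1$ on $I_{n-1}$ and supported in the interior of $I_n$. Let $h_n$ solve $\partial_\tau h_n=L_uh_n$ on $I_n$, with initial value $\theta_n$ and zero boundary values.

The process $e^{uX_t}h_n(\tau-t,u,V_t)$, stopped at $\zeta_n$, is a local martingale dominated by a multiple of the stopped martingale $1+S$. It is therefore a martingale, and
$$h_n(\tau,u,v)=\mathbb E_v\big[e^{uX_\tau}\theta_n(V_\tau);\ \tau<\zeta_n\big].$$
Thus $|h_n|\le1$ and $h_n\to h$.

Interior parabolic estimates [14] hold up to $\tau=0$, because the initial values are locally equal to $1$. They show that the convergence holds with all derivatives, that $h$ solves the equation, and that its derivatives are bounded as stated. These bounds are locally uniform in $u$, so the derivatives inherit holomorphy from $h$.

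Now let $u=\frac12+\mathrm i\xi$. Conditionally on $B$ and the Poisson measures, $X_\tau$ is Gaussian with variance $\Sigma=\int_0^\tau(1-\rho(V_t)^2)V_t\,dt$. The Cauchy–Schwarz inequality gives
$$|h|\le\mathbb E_v\big[e^{X_\tau/2}e^{-\xi^2\Sigma/2}\big]\le\mathbb E_v\big[e^{-\xi^2\Sigma}\big]^{1/2}.$$
Let $\zeta$ be the exit time from $[v/2,2v]$. Then $\Sigma\ge c(\tau\wedge\zeta)$, and the exponential martingale inequality gives $\mathbb Q(\zeta\le t)\le2e^{-c/t}$ for small $t$. Taking $t=1/|\xi|$ proves (3.1) for $h$ itself.

On parabolic cylinders of radius $1/|u|$, rescaling turns $L_u$ into an operator whose coefficients are bounded in every $C^l$, uniformly in large $|\xi|$. Each derivative therefore costs only a power of $|u|$. This proves (3.1).

*Models in $\mathcal A$.* For real $u\in(0,1)$ we have $R(u,0)<0$, so $\psi(\tau,u)<0$ for $\tau>0$. Letting $v\to\infty$ in $|h(\tau,u,v)|\le h(\tau,\operatorname{Re}u,v)$ gives
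$$\operatorname{Re}\psi(\tau,u)\le\psi(\tau,\operatorname{Re}u)<0 .$$
Taking $v=0$ gives $\operatorname{Re}\varphi\le0$. Since $F$ and $R$ are holomorphic on $\mathcal S\times\{\operatorname{Re}w<0\}$, smoothness and holomorphy follow from (2.3).

Let $u=\frac12+\mathrm i\xi$ and $x=\operatorname{Re}\psi$. We have $\operatorname{Re}J_1(u,\psi)\le J_1(\frac12,0)\le0$. Maximizing over $\operatorname{Im}\psi$ then gives
$$\partial_\tau x\le-\varepsilon\xi^2+a_1x^2+C|x|,\qquad \varepsilon=\tfrac12-\frac{\chi_1^2}{4a_1}>0 .$$
For a small $\theta>0$ and large $|\xi|$, the right side is at most $-\varepsilon\xi^2/2$ whenever $-\theta|\xi|\le x\le0$. Hence $x\le-\theta|\xi|$ for $\tau\ge C/|\xi|$, which proves (3.1) for $h$.

Next put $\omega=\psi+\mathrm i\chi_1\xi/(2a_1)$. Since $|J_1(u,w)|\le C(1+|u|^2+|w|)$, we have
$$\partial_\tau\omega=a_1\omega^2+O(1+\xi^2+|\omega|).$$
As $\operatorname{Re}\omega\le0$, the quadratic term does not increase $|\omega|$. So $|\psi|\le C(1+\xi^2)$ on bounded time intervals.

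Cauchy's estimates on discs of radius $|\psi(\tau,\frac12)|/2$ now bound the $w$-derivatives of $F$ and $R$ at $(u,\psi)$ by polynomials in $|\xi|$. By (2.3), each derivative of $h$ is $h$ times a factor of polynomial growth. This proves (3.1). ∎

The next lemma is the only place where mean reversion is used.

**Lemma 3.2.** *For a model in $\mathcal N$, small real $u>0$ and $v\in I$, the functions $\tau\mapsto h(\tau,u,v)$ and $\tau\mapsto\partial_vh(\tau,u,v)$ are real analytic on $(0,\infty)$.*

**Proof.** With Dirichlet conditions on $I_n$, the operator $L_u$ is self-adjoint and nonpositive in $L^2(I_n,\mu_u)$. Hence $\tau\mapsto h_n(\tau,u,\cdot)$ extends holomorphically to $\operatorname{Re}\tau>0$, with norm at most $\mu_u(I)^{1/2}$.

Cauchy's estimates bound $L_uh_n=\partial_\tau h_n$ in the same norm, uniformly in $n$ and locally uniformly in $\tau$. So $h_n$ is bounded in $H^2$ near $v$, and thus in $C^1$. The holomorphic functions $h_n(\cdot,u,v)$ and $\partial_vh_n(\cdot,u,v)$ are locally bounded and converge on the positive axis. Vitali's theorem concludes. ∎

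### 3.2. The path as a set of uniqueness

A path that oscillates in all directions forces the derivatives of a function vanishing along it to vanish. This idea is familiar from Norris-type lemmas and true roughness [15]. We need a version at a single instant.

**Lemma 3.3.** *Under the assumptions of Theorem 2.1, $\mathbb P$-almost surely, every point of $\mathbb R^2$ is a cluster point of the sequence*
$$\Xi_n=t_n^{-1/2}\,(X_{t_n}-X_0,\ V_{t_n}-v_0).$$

**Proof.** It suffices to work under $\mathbb Q$, and we may stop $V$ when it leaves a neighbourhood of $v_0$. The drift contributes $O(t)$. Jumps larger than a fixed $\varepsilon$ occur before $t$ with probability $O(t)$, and their compensator is $O(t)$. The compensated smaller jumps have variance at most $\eta(\varepsilon)t$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

By continuity of the diffusion coefficients,
$$\Xi_n-A\,\mathbf B_{t_n}/\sqrt{t_n}\to0\quad\text{in probability}.$$
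Here $\mathbf B$ is a planar Brownian motion, and $A$ is invertible because the correlation is imperfect. Pass to a deterministic subsequence along which the convergence is almost sure.

For an open ball $O$, the event that $\mathbf B_{t_n}/\sqrt{t_n}\in O$ infinitely often has probability at least $\mathbb Q(\mathbf B_1\in O)>0$. By Blumenthal's law, this probability is one. We conclude by intersecting over a countable base of balls. ∎

**Proposition 3.1.** *On the event of Lemma 3.3, every candidate in $\mathcal C$ satisfying (2.5) also satisfies*
$$\partial_\tau^i\partial_v^lh(T,u,v_0)=\partial_\tau^i\partial_v^l\tilde h(T,u,v_0)\qquad\text{for all }i,l\ge0\text{ and }u\in\mathcal S.\tag{3.2}$$

**Proof.** For $u=\frac12+\mathrm i\xi$, let $\hat g(u)=\int e^{-uy}g(y)\,dy$. By (2.4), this function is bounded, continuous and not identically zero. By (3.1) and Fourier inversion, as in [19],
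$$f(t,x,v):=(\Pi-\tilde\Pi)(T-t,x,v)=\frac1{2\pi}\int_{\mathbb R}e^{ux}\,\hat g(u)\,(h-\tilde h)(T-t,u,v)\,d\xi .\tag{3.3}$$
Thus $f$ is $C^\infty$ near $(0,X_0,v_0)$, and each $\partial_t^i\partial_v^lf(0,\cdot,v_0)$ is real analytic on $\mathbb R$.

Suppose that the Taylor series of $f$ at $(0,X_0,v_0)$ is not zero. Give weight $2$ to $t$ and weight $1$ to the space increments. Let $P$ be the nonzero homogeneous part of lowest weight, say $d$. Along any subsequence on which $\Xi_n\to z$, (2.5) gives
$$0=t_n^{-d/2}f(t_n,X_{t_n},V_{t_n})\longrightarrow P(1,z).$$
By Lemma 3.3, $P(1,\cdot)$ vanishes on $\mathbb R^2$. Homogeneity gives $P=0$, a contradiction.

So all derivatives of $f$ vanish at $(0,X_0,v_0)$. By analyticity in $x$, we get $\partial_t^i\partial_v^lf(0,x,v_0)=0$ for every $x$. Uniqueness of the Fourier transform in (3.3) proves (3.2) on a segment of the line $\operatorname{Re}u=\frac12$ where $\hat g\ne0$. Holomorphy extends it to $\mathcal S$. ∎

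## 4. Uniqueness issues

All the information obtained so far is located at the single variance level $v_0$. This section carries it to the other levels.

### 4.1. Overview of the tools

Three ingredients come from the theory of inverse problems:

- A parabolic equation with time-independent coefficients can be exchanged for a wave equation. This is the transformation of Reznitskaya; see [17].
- A wave equation in one space dimension can be solved with the space variable in the role of time; see [22].
- The difference of two solutions, evaluated at time zero, returns the difference of the coefficients. This is the principle of Bukhgeim and Klibanov [6].

For one value of $u$, these ingredients give one relation between the unknown functions. We need to recover the principal coefficient, two first-order coefficients and a jump kernel together. We separate them by their growth in $u$.

We also use the following fact (Simon [23, Lemma A.2.1]).

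> **(L)** If $f\in L^1(0,s_1)$ and $\int_0^{s_1}e^{-ks}f(s)\,ds=O(e^{-ks_1})$ as $k\to+\infty$, then $f=0$ almost everywhere.

### 4.2. The wave formalism

Consider two models satisfying (A1)–(A3), and fix a real $u\in(0,1)$, which we drop from the notation. Primes denote derivatives in $v$, and $\delta$ denotes the difference between the two models, as in $\delta a=a-\tilde a$. Recall that $r\le0$.

By Lemma 3.1, for $k>0$ the function
$$\Phi_k(v)=\int_0^\infty e^{-k^2\tau}h(\tau,u,v)\,d\tau$$
satisfies $(k^2-L)\Phi_k=1$ and $|\Phi_k|\le k^{-2}$. We say that the models are *in contact at $v_1$* if
$$\Phi_k(v_1)=\tilde\Phi_k(v_1)\quad\text{and}\quad\Phi_k'(v_1)=\tilde\Phi_k'(v_1)\qquad\text{for all }k>0 .$$

Fix $v_1\in I$ and an interval $U=[v_1-\eta,v_1+\eta]\subset I$. Extend the coefficients from $U$ to $\mathbb R$ so that they are smooth and constant outside a compact set, with $a>0$. Let $Z(s,v)$ be the smooth solution of
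$$\partial_s^2Z=LZ,\qquad Z(0,\cdot)=1,\qquad\partial_sZ(0,\cdot)=0 .$$
It is even in $s$, and on $U$ it satisfies
$$\partial_s^{2M}Z(0,\cdot)=p_M,\qquad p_M:=L^M1 .$$
Define $\tilde Z$ and $\tilde p_M$ in the same way, and put $D=Z-\tilde Z$ and $d_M=p_M-\tilde p_M$.

**Lemma 4.1.** *If the models are in contact at $v_1$, there is $s_1>0$ such that $D(s,v_1)=\partial_vD(s,v_1)=0$ for $|s|\le s_1$.*

**Proof.** For large $k$, let
$$e_k(v)=\Phi_k(v)-\frac1k\int_0^1e^{-ks}Z(s,v)\,ds .$$
Two integrations by parts give, on $U$,
$$(k^2-L)e_k=e^{-k}\big(Z+k^{-1}\partial_sZ\big)(1,\cdot)=O(e^{-k}).$$
Also $|e_k|\le C$ on $U$.

Choose $\theta>0$ with $\theta^2a\le\frac12$ on $U$. For large $k$, the function
$$\gamma_k(v)=\frac{\cosh(\theta k(v-v_1))}{\cosh(\theta k\eta)}$$
satisfies $(k^2-L)\gamma_k\ge0$ and equals $1$ at the ends of $U$. The maximum principle yields $|e_k|\le C\gamma_k+Ce^{-k}$.

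Hence $e_k$ is exponentially small on $[v_1-\eta/2,v_1+\eta/2]$. So is $e_k'$, by the differential equation and the interpolation inequality $\|e'\|_\infty\le\epsilon\|e''\|_\infty+C_\epsilon\|e\|_\infty$. The same holds for the second model.

Subtracting and using contact, we find $s_1\in(0,1)$ such that
$$\int_0^1e^{-ks}D(s,v_1)\,ds=O(e^{-ks_1}),\qquad\int_0^1e^{-ks}\partial_vD(s,v_1)\,ds=O(e^{-ks_1}).$$
The parts of these integrals over $[s_1,1]$ are also $O(e^{-ks_1})$. Fact (L) and evenness conclude. ∎

**Lemma 4.2.** *Suppose that the models are in contact at $v_1$. For each $M\ge1$, there is $C$ such that, for $v$ in a right neighbourhood of $v_1$,*
$$|d_M(v)|+|d_M'(v)|\le C\int_{v_1}^v\big(|\delta a|+|\delta\beta|+|\delta r|\big).\tag{4.1}$$

**Proof.** Let $Y=\partial_s^{2M}D$. The coefficients do not depend on $s$, so
$$\partial_s^2Y-LY=f,\qquad f=(L-\tilde L)\,\partial_s^{2M}\tilde Z .$$
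Since $\tilde Z$ is smooth, $|f(s,v)|\le C(|\delta a|+|\delta\beta|+|\delta r|)(v)$ on $[-s_1,s_1]\times U$.

The functions $Y_\pm=\sqrt a\,\partial_vY\pm\partial_sY$ satisfy
$$(\sqrt a\,\partial_v\mp\partial_s)Y_\pm=-f+(\tfrac12a'-\beta)\,\partial_vY-rY .\tag{4.2}$$
By Lemma 4.1, $Y$ and $Y_\pm$ vanish on $[-s_1,s_1]\times\{v_1\}$.

For $v>v_1$ close to $v_1$, let $m(v)$ be the maximum of $|Y|+|Y_+|+|Y_-|$ over the section
$$|s|\le s_1-\int_{v_1}^va^{-1/2}.$$
From a point of this section, the two characteristics of (4.2) and the line of constant $s$ reach $v_1$ without leaving the union of the sections. Integrate (4.2) along the characteristics, and integrate $\partial_vY=(Y_++Y_-)/(2\sqrt a)$ along the line. This gives
$$m(v)\le C\int_{v_1}^v\big(m+|\delta a|+|\delta\beta|+|\delta r|\big).$$
Gronwall's lemma removes $m$ from the right side. Finally, $Y(0,\cdot)=d_M$. ∎

### 4.3. A general uniqueness result

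The following theorem says that the vanilla surface and its sensitivity to the spot variance, at one variance level, determine the model. Mean reversion is not needed for it.

**Theorem 4.1. (Uniqueness from one variance level)** *Let two models satisfy (A1)–(A3). Suppose that, for some $v_0\in I$ and $u_0\in(0,1)$,*
$$h(\tau,u,v_0)=\tilde h(\tau,u,v_0),\qquad\partial_vh(\tau,u,v_0)=\partial_v\tilde h(\tau,u,v_0)$$
*for all $\tau>0$ and $u\in(0,u_0)$. Then $(b,\sigma,\rho,\nu)=(\tilde b,\tilde\sigma,\tilde\rho,\tilde\nu)$ on all of $I$.*

**Proof.** *Step 1: three linear forms.* Let $E$ be the finite-dimensional space of functions of $u$ spanned by all the $j_k$ and $\tilde j_k$. Products of spaces below denote linear spans of products. Put
$$E_1=E+uE+\operatorname{span}(q),\qquad E_2=E_1+\operatorname{span}(uq)+qE+E\cdot E .$$
By (2.2), on the line $\operatorname{Re}u=\frac12$ the elements of $E$, $E_1$ and $E_2$ are respectively $o(|u|^2)$, $o(|u|^3)$ and $o(|u|^4)$. Therefore
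$$q\notin E,\qquad uq\notin E_1,\qquad q^2\notin E_2 .$$

On a finite-dimensional space of holomorphic functions on $\mathcal S$, the evaluations at points of $(0,u_0)$ separate elements. They therefore span the dual space. So there are finite linear combinations $\Lambda_0,\Lambda_1,\Lambda_2$ of such evaluations with
$$\Lambda_0E=0,\ \ \Lambda_0(q)=1;\qquad\Lambda_1E_1=0,\ \ \Lambda_1(uq)=1;\qquad\Lambda_2E_2=0,\ \ \Lambda_2(q^2)=1 .$$
Let $\mathcal U\subset(0,u_0)$ be a finite set that contains all the points used and separates the elements of $E$. Define
$$\Delta(v)=|\delta a|+|\delta b|+|\delta\chi|+\sum_{u\in\mathcal U}|\delta r_u| .$$
The term $q(u)v$ in (2.1) is common to both models. So $u\mapsto\delta r_u(v)$ belongs to $E$, and $\Delta(v)=0$ implies $\delta r_u(v)=0$ for every $u\in\mathcal S$.

*Step 2: contact implies local equality.* Suppose that the models are in contact at $v_1$ for each $u\in\mathcal U$. Write $f\approx0$ when $|f(v)|\le C\int_{v_1}^v\Delta$ on a right neighbourhood of $v_1$. By Lemma 4.2, $d_M\approx0$ and $d_M'\approx0$ for $M=1,2,3$ and $u\in\mathcal U$. Since $p_1=r_u$, this already gives
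$$\delta r_u\approx0,\qquad u\in\mathcal U .\tag{4.3}$$
We expand the identity $d_{M+1}=L_ud_M+(L_u-\tilde L_u)\tilde p_M$ and discard the terms just controlled. This leaves
$$a\,d_M''+\delta a\,\tilde p_M''+(\delta b+u\,\delta\chi)\,\tilde p_M'\approx0,\qquad M=1,2,\quad u\in\mathcal U .\tag{4.4}$$

Take $M=1$. As functions of $u$, the quantities $d_1''$, $\tilde p_1''$ and $\tilde p_1'-q$ belong to $E$. Applying $\Lambda_1$ to (4.4) gives
$$\delta\chi\approx0 .\tag{4.5}$$
Applying $\Lambda_0$ gives $\delta b+\delta\chi\,\Lambda_0(u\tilde p_1')\approx0$. Hence
$$\delta b\approx0 .\tag{4.6}$$

Take $M=2$. We have $p_2=ar_u''+\beta_ur_u'+r_u^2$, so $p_2-q^2v^2$ belongs to $E_2$ for every $v$. The same holds for $\tilde p_2$. Consequently $d_2''\in E_2$ and $\tilde p_2''-2q^2\in E_2$. Applying $\Lambda_2$ to (4.4), and using (4.5) and (4.6), gives
$$\delta a\approx0 .\tag{4.7}$$

Adding (4.3) and (4.5)–(4.7), we obtain $\Delta(v)\le C\int_{v_1}^v\Delta$. By Gronwall's lemma, $\Delta=0$ on a right neighbourhood of $v_1$.

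*Step 3: continuation.* By hypothesis and the bounds of Lemma 3.1, the models are in contact at $v_0$. Step 2 shows that
$$v_1=\sup\{v>v_0:\ \Delta=0\text{ on }[v_0,v]\}$$
is well defined and larger than $v_0$.

Suppose that $v_1<\infty$. On $[v_0,v_1]$, the functions $\Phi_k$ and $\tilde\Phi_k$ solve the same linear equation with the same data at $v_0$. So the models are in contact at $v_1$, and Step 2 contradicts the definition of $v_1$. Thus $\Delta=0$ on $[v_0,\infty)$. The same argument, with the direction of $v$ reversed, gives $\Delta=0$ on $(0,v_0]$.

The functions $a$ and $\chi$ determine $\sigma$ and $\rho$. By continuity, $r_u(v)=\tilde r_u(v)$ also holds for imaginary $u$. Uniqueness in the Lévy–Khintchine formula gives $\nu(v,\cdot)=\tilde\nu(v,\cdot)$. ∎

**Proof of Theorem 2.1 for $\mathcal N$.** We work on the event of Lemma 3.3 and take a candidate satisfying (2.5). Choose $u_0$ so that (A4) holds on $(0,u_0)$ for both models.

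For such $u$, the functions $(h-\tilde h)(\cdot,u,v_0)$ and $\partial_v(h-\tilde h)(\cdot,u,v_0)$ are analytic on $(0,\infty)$ by Lemma 3.2. By Proposition 3.1, all their derivatives vanish at $T$. They are therefore identically zero, and Theorem 4.1 applies. ∎

### 4.4. The affine case

Jumps of the variance make $L_u$ nonlocal, so Lemma 4.2 is not available. The Riccati equations replace it.

**Proof of Theorem 2.1 for $\mathcal A$.** We work on the same event and fix a real $u\in(0,1)$. Since $\log h=\varphi+v\psi$, Proposition 3.1 shows that $(\varphi,\psi)$ and $(\tilde\varphi,\tilde\psi)$ have the same $\tau$-derivatives of all orders at $T$.

For $\tau>0$, these pairs solve analytic differential equations in the region $w<0$. They are therefore analytic, and they coincide on $(0,\infty)$. By (2.3),
$$F(u,w)=\tilde F(u,w),\qquad R(u,w)=\tilde R(u,w)$$
for every $w$ in the range of $\psi(\cdot,u)$. This range contains an open interval of negative numbers, because $R(u,0)<0$.

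Holomorphy in $w$, and then in $u$, extends both equalities to $\mathcal S\times\{\operatorname{Re}w<0\}$. Continuity extends them to imaginary $u$ and $w$. Uniqueness in the Lévy–Khintchine formula identifies $\nu_0$, $\nu_1$, $a_1$ and $\chi_1$, and then $b_0$ and $b_1$. ∎

## 5. A practical point of view

Theorem 2.1 concerns exact prices. We now draw its consequence for noisy quotes and describe what it does not provide.

### 5.1. Consistency of least-squares calibration

Fix $\varepsilon<T$ and put $s_i=i\varepsilon/n$ for $1\le i\le n$. We observe quotes $\hat C_i=C_{s_i}+e_i$. The errors are centred and independent, have a fixed law with finite variance, and are independent of the path. We also have estimates $\hat V_i\in I$, computed from the stock, such that
$$\frac1n\sum_i\min\big(1,|\hat V_i-V_{s_i}|\big)\to0\quad\text{in probability}.$$

**Corollary 5.1. (Consistency)** *Let $g$ be bounded and satisfy (2.4), and let $\mathbb P\ll\mathbb Q$ on $\mathcal F_\varepsilon$. Let $\Gamma\subset\mathcal N$ be a compact metric space of models containing the true model $\gamma_0$. Suppose that $\Pi^\gamma(\tau,x,v)$ is jointly continuous in $(\gamma,\tau,x,v)$. Then every measurable minimizer of*
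$$\mathcal L_n(\gamma)=\frac1n\sum_{i=1}^n\big(\hat C_i-\Pi^\gamma(T-s_i,X_{s_i},\hat V_i)\big)^2$$
*converges to $\gamma_0$ in $\mathbb P$-probability.*

**Proof.** The price differences $\Pi^{\gamma_0}-\Pi^\gamma$ are bounded, and the path stays in a compact subset of $\mathbb R\times I$. By uniform continuity and the Cauchy–Schwarz inequality, replacing $\hat V_i$ by $V_{s_i}$ changes $\mathcal L_n$ by a quantity that tends to zero in probability, uniformly in $\gamma$.

Expand the square. For fixed $\gamma$, the cross term has conditional variance $O(1/n)$ given the path. Equicontinuity in $\gamma$ and a finite net of $\Gamma$ make its convergence to zero uniform. The remaining term is a Riemann sum. Hence
$$\mathcal L_n(\gamma)-\frac1n\sum_ie_i^2\ \longrightarrow\ \mathcal K(\gamma)=\frac1\varepsilon\int_0^\varepsilon(\Pi^{\gamma_0}-\Pi^\gamma)^2(T-t,X_t,V_t)\,dt,$$
uniformly on $\Gamma$, in probability.

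If $\mathcal K(\gamma)=0$, right continuity shows that the two prices agree on $[0,\varepsilon)$. By Theorem 2.1, the continuous function $\mathcal K$ almost surely vanishes only at $\gamma_0$. It is then bounded away from zero outside each neighbourhood of $\gamma_0$, which proves the claim. ∎

The family $\Gamma$ may be infinite-dimensional, and no penalty term is needed.

### 5.2. Risk premiums and limits of the result

- **What is learned about $\mathbb P$.** If $\mathbb P\sim\mathbb Q$, both measures share $\sigma$ and $\rho$. The option therefore reveals these historical coefficients at all variance levels.
- **What cannot be learned.** A rule that is almost surely correct under $\mathbb P$ returns the same answer under every equivalent measure. No such rule can distinguish two equivalent historical laws. The historical drifts and jump intensities must come from a long sample. Once they are given, the risk premiums follow at every level.
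- **Time homogeneity is necessary.** Run the true model on a smooth increasing clock $\vartheta$ with $\vartheta(t)=t$ on $[0,t_1]$ and $\vartheta(T)=T$. This changes the dynamics between $t_1$ and $T$ and leaves all the data unchanged.
- **Uniqueness is not stability.** The proof uses analytic continuation in the strike and in the maturity. We expect severe numerical ill-posedness, and Corollary 5.1 gives no rate. Regularization remains useful for this reason.

## 6. Conclusion

In the two classes of time-homogeneous one-factor models considered here, the joint calibration problem has a unique solution. One option, observed exactly along an arbitrarily short piece of one path, determines the pricing measure, and with it the price of every other claim. The oscillations of the stock and of its variance take the place of the missing strikes and maturities. A wave equation then carries this information to the variance levels that were not visited.

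Three questions remain open. The first is to quantify the stability of the reconstruction. The second is to treat price jump kernels of infinite rank, or jumps of the variance outside the affine class. The third is to allow several volatility factors, where the passage from one level to the next becomes a multidimensional problem.
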